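# THE 4/3 LIMIT OF MODEL SPLITTING: LOWER BOUNDS FOR EXACT EVALUATION OF GENERIC DENSE SIGMOID-TYPE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resource-aware Split Federated Learning (SFL) gives each client the cut layer that minimizes its computation and transmission time. We ask how much faster the forward pass can become if the client and server may run an arbitrary interactive arithmetic protocol, with free preprocessing of the weights. We study exact, sample-by-sample evaluation of fully connected networks with sigmoid, tanh, SiLU or tanh-form GELU activations. For almost every parameter vector and input, exchanging $k$ real numbers forces the client to use at least $C_L-k^2-5k$ stored constants, where $C_L$ counts the weights up to the first layer of width at most $k$. When $k$ equals that width, an *echelon cut* uses $C_L-k^2$ constants. This determines the optimal forward latency up to a factor $1-5/\lambda$, where $\lambda\ge5$ is the number of multiply-accumulates that take as long as one transmitted number. The best ordinary cut, with raw upload included, can therefore be beaten by a factor of at most $\frac43(1-5/\lambda)^{-1}$, and the factor $4/3$ is attained. The proof combines a mixed-Hessian rank argument with the Ax–Schanuel theorem.

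## 1 INTRODUCTION

Split learning lets a weak device evaluate the first layers of a network and hand the rest to a server (Gupta & Raskar, 2018; Thapa et al., 2022). A deeper cut costs more local computation but may produce a smaller message. PyramidSFL (Anonymous, 2027) resolves this tension separately for every client. Its Equations 3 and 4 model forward latency as client multiply-accumulates (MACs) plus activation traffic, and minimize the largest such latency in a cohort. It also prunes cuts that cost more computation without shrinking the activation.

The resulting split is optimal among layer cuts. A client, however, is free to do other things. It could send a cheap nonlinear sketch, evaluate parts of several layers, use precomputed combinations of weights, or consult the server repeatedly. For linear networks this freedom gives an unbounded speed-up, because all layers can be multiplied together in advance.

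Classical lower bounds do not exclude similar shortcuts for nonlinear networks. The rank bound of Abelson (1980) is at most the input dimension, so it gives nothing once the client stores that many weight-dependent numbers. Parameter counting (Motzkin, 1955; Pan, 1966) applies when one machine computes the whole answer, whereas here an unrestricted server knows every weight. This leaves the following question: *How much latency is lost by insisting that the work be divided at a layer?*

We answer it for exact evaluation of dense networks with generic parameters and sigmoid-type activations. Our contributions are as follows:

- We prove a trade-off between stored constants and communication for all interactive arithmetic protocols, at every depth and for every sequence of widths (Theorem 2.3). It is tight up to an additive $5k$ whenever $k$ is the width of a layer narrower than all earlier ones.
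- We show that moving one square matrix from the client to the server gives the optimal per-sample latency up to a factor $1-5/\lambda$. Its largest possible gain over ordinary cuts is exactly $4/3$ (Theorem 2.5).
- We show that adapting to the client can matter far more than leaving the class of layer cuts. A single protocol shared by two clients can lose a factor proportional to the width (Corollary 3.2).

## 2 PROTOCOL DESIGN AND LIMITS

**Task Model.** Fix positive widths $n_0,\dots,n_D$. For an input $h_0=x\in\mathbb R^{n_0}$, let

$$z_l=W_lh_{l-1}+\beta_l,\qquad h_l=\sigma(z_l),\qquad f^{\mathcal W}(x)=z_D. \tag{1}$$

The vector $\mathcal W$ collects all weights and biases. The first $L$ layers contain $C_L=\sum_{l=1}^Ln_{l-1}n_l$ weights and cost that many MACs, with $C_0=0$.

**Assumption 2.1** (Sigmoid-type activation)**.** *There are real polynomials $A\ne0$ and $p$, with $p$ nonconstant, and a constant $c$ such that*

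$$\sigma(z)=\frac{A(z)}{1+\exp(-p(z))}+c .$$

This covers the sigmoid ($A=1$, $p=z$), tanh ($A=2$, $p=2z$, $c=-1$), SiLU ($A=p=z$), and the tanh form of GELU ($A=z$, $p$ cubic).

**Latency Model.** Suppose client $j$ needs $o_j$ seconds to evaluate the full model, has bandwidth $b_j$, and sends $w$ bits per number. For batch size $B$, Equation 3 of Anonymous (2027) becomes

$$t_j^{\rm fw}(L)=\frac{Bo_j}{C_D}\,(C_L+\lambda_jn_L),\qquad \lambda_j=\frac{wC_D}{o_jb_j}. \tag{2}$$

For example, $10^9$ MAC/s, 10 Mbit/s and 32-bit words give $\lambda_j=3200$. Dropping the prefactor, the best layer cut costs

$$T_{\rm cut}(\lambda)=\min_{0\le L\le D}\,(C_L+\lambda n_L), \tag{3}$$

where $L=0$ uploads the input.

**Problem Formulation.** A *protocol* is a computation tree, possibly infinite, with three kinds of instruction:

1. One party applies $+,-,\times,\div,\exp$ or $\log$ to its own real registers.
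2. One party sends a register to the other.
3. The protocol branches on the sign of a register, and both parties learn the outcome for free.

The client starts with $x$ and the biases. Rational numbers and the coefficients of $\sigma$ are free to both parties. Each party also holds *stored constants*, which are arbitrary real numbers. The tree and the stored constants may depend on $\mathcal W$ in any way. The protocol is *correct* on a nonempty open set $\mathcal X$ if, for each $x\in\mathcal X$, it halts with all operations defined and with $f^{\mathcal W}(x)$ in the server's output registers.

On input $x$, let $s(x)$ be the number of stored constants that the client uses, and let $k(x)$ be the number of registers sent in either direction. The *cost* is $s(x)+\lambda k(x)$. A layer cut uses each weight in one MAC, so it is charged exactly as in Equation 3. A general protocol pays only once per constant, and all its other arithmetic is free. Lower bounds on cost therefore also hold for any latency model that charges at least one MAC for using a stored constant.

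### 2.1 Echelon Splitting

Call $L$ a *record layer* if $n_L<n_l$ for all $l<L$. Let $\mathcal R$ be the set of record layers, including $0$. At a record layer, the server needs the pre-activation only up to a change of basis.

**Proposition 2.2** (Echelon cut)**.** *For every $\mathcal W$ and every record layer $L\ge1$, there is a protocol correct on $\mathbb R^{n_0}$ in which the client performs $C_L-n_L^2$ MACs, uses that many stored constants, and sends $n_L$ numbers.*

*Proof.* Since $n_L<n_{L-1}$, the rows of $W_L$ lie in some subspace of dimension $n_L$. Its reduced echelon basis gives $W_L=R\,[\,I\ \ M\,]\,\Pi$, where $R$ is square, $\Pi$ is a permutation, and $M$ has size $n_L\times(n_{L-1}-n_L)$. The client computes $h_{L-1}$ and sends $[\,I\ \ M\,]\Pi h_{L-1}$. This takes $C_{L-1}+n_L(n_{L-1}-n_L)$ MACs. The server multiplies by $R$, adds $\beta_L$, and continues. □

This factorization is standard, and Zhao et al. (2025) use the same saving to compress low-rank layers. What is new here is its near-optimality among all protocols. Put $\tilde C_0=0$ and $\tilde C_L=C_L-n_L^2$ for $L\ge1$, and define

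$$T_{\rm ech}(\lambda)=\min_{L\in\mathcal R}\,(\tilde C_L+\lambda n_L). \tag{4}$$

### 2.2 Compute–Communication Trade-off

"Almost every" always refers to Lebesgue measure.

**Theorem 2.3** (Trade-off for all protocols)**.** *Let Assumption 2.1 hold. For almost every $\mathcal W$, every protocol correct on an open set $\mathcal X$ satisfies the following at almost every $x\in\mathcal X$, with $s=s(x)$ and $k=k(x)$. First, $k\ge\min_ln_l$. Second, if $L$ is the least index with $n_L\le k$, then*

$$s\ \ge\ C_L-k^2-5k. \tag{5}$$

*If $L=1$, then also $s\ge n_1(n_0-k-1)$.*

The exceptional set of parameters does not depend on the protocol. The proof is in Appendix A and rests on a structural fact about the scalar function $F(\mathcal W,x)=\sum_a\sigma(z_{D,a})$.

**Proposition 2.4** (Robust rank of the mixed Hessian)**.** *Let Assumption 2.1 hold. The following is true for almost every $\mathcal W$. Let $1\le L\le D$, and let $k$ be an integer with $0\le k<\min(n_0,\dots,n_{L-1})$. Let $U$ be any linear space of perturbations of $(W_1,\dots,W_L)$ such that*

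$$\dim\{\nabla_x\partial_uF(\mathcal W,x):u\in U\}\le k$$

*for all $x$ in a nonempty open set. Then $\dim U\le k^2+4k+1$. If $L=1$, then also $\dim U\le n_1(k+1)$.*

A client with $s$ constants cannot detect a space $U$ of weight perturbations of codimension at most $s$. Abelson's argument bounds the rank on $U$ by $k$. At one input this says little, since the whole mixed Hessian has rank at most $n_0$. The strength comes from using the *same* $U$ at every input. The Ax–Schanuel theorem turns that constraint into an algebraic one, under which $U$ behaves like the edge set of a layered graph on $2k$ vertices. Such a graph is bipartite and has at most $k^2$ edges.

### 2.3 Latency-optimal Protocols

**Theorem 2.5** (Optimal latency)**.** *Let Assumption 2.1 hold. For almost every $\mathcal W$, every protocol correct on an open set $\mathcal X$, almost every $x\in\mathcal X$, and every $\lambda\ge5$,*

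$$s(x)+\lambda k(x)\ \ge\ T_{\rm ech}(\lambda-5)\ \ge\ \Big(1-\frac5\lambda\Big)T_{\rm ech}(\lambda)\ \ge\ \frac34\Big(1-\frac5\lambda\Big)T_{\rm cut}(\lambda). \tag{6}$$

*The cost $T_{\rm ech}(\lambda)$ is achievable. For widths $(2r,r,\dots,r)$ and $\lambda=2r$, it equals $\frac34T_{\rm cut}(\lambda)$.*

The proof is in Appendix B. The theorem applies to each client, so it also bounds the maximum over a cohort. If all $\lambda_j\ge\lambda\ge5$, no assignment of per-sample protocols brings the min–max objective of PyramidSFL below $\frac34(1-5/\lambda)$ times its optimum over the cuts $0,\dots,D$.

## 3 CONSEQUENCES

**Size of the Gap.** Table 1 evaluates the bounds for a CIFAR-sized dense model. In this example, the gain from echelon splitting appears near the value of $\lambda$ at which the best ordinary cut changes.

Table 1: Per-sample cost in MAC units for widths $(3072,1024,512,100)$, computed from Equations 3, 4 and 6.

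| $\lambda$ | Best layer cut | Best echelon cut | Lower bound for all protocols |
|---|---|---|---|
| 500 | 1,536,000 | 1,536,000 | 1,520,640 |
| 1,250 | 3,840,000 | 3,377,152 | 3,372,032 |
| 10,000 | 4,721,216 | 4,711,216 | 4,710,716 |

**Constant-width Stages.** PyramidSFL discards the later cuts in a stage of equal widths. The next result shows that no protocol can shorten its message through modest progress in such a stage.

**Corollary 3.1** (All or nothing)**.** *In the setting of Theorem 2.3, let $n_0=\dots=n_{L-1}=n>n_L$. If $k<n$, then $s\ge C_L-n(n+3)$.*

Saving even one transmitted number thus costs the whole stage, apart from about one layer.

**Client-specific Splitting.** No general protocol can replace adaptation to the client.

**Corollary 3.2** (No common protocol suffices)**.** *Let Assumption 2.1 hold, and take widths $(n,n,n,n,1)$ with $n\ge2$. There are two resource profiles for which client-specific layer cuts have per-sample latency at most $2n$. For almost every $\mathcal W$, every single protocol correct on an open set has worst-case latency at least $n^2$ on one of these profiles.*

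**Joint Batch Encoding.** Encoding a whole mini-batch into one upload does not improve the storage trade-off.

**Proposition 3.3** (One-way batch protocols)**.** *Consider protocols that compute $f^{\mathcal W}(x_1),\dots,f^{\mathcal W}(x_B)$ on an open subset of $\mathbb R^{Bn_0}$ and in which only the client sends registers, $k_B$ in total. Under Assumption 2.1, the conclusions of Theorem 2.3 hold for almost every $\mathcal W$ and almost every batch, with $k=\lfloor k_B/B\rfloor$.*

These three results are proved in Appendix B.

**Scope.** The results have the following restrictions.

- They concern exact real arithmetic and the forward pass. Lossy compression and training convergence are not addressed.
- They do not cover ReLU, skip connections or convolutional weight sharing. In particular, they do not cover the ResNets in the PyramidSFL experiments.
- The latency bound assumes that samples are processed separately, as in Equation 2. Proposition 3.3 bounds storage rather than time, since fast matrix multiplication can share work across a batch.
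- The $4/3$ comparison allows all cuts $0,\dots,D$. The echelon saving requires the cut layer to be preprocessed or kept in factored form.

Some assumption on the activation is necessary. With $\sigma(z)=z$, widths $(n,n,1)$ and $\lambda=n$, every cut costs at least $n^2$, whereas storing $W_2W_1$ costs $2n$.

## 4 RELATED WORK

**Model Splitting.** Neurosurgeon (Kang et al., 2017), JointDNN (Eshratifar et al., 2019) and Hu et al. (2019) select partitions of a given computation graph. Masud et al. (2026) measure the Pareto fronts of such partitions, and Ganian et al. (2026) study assignment and scheduling in split learning. Like PyramidSFL, these works take the network's own operations as the units to distribute. Our bound also covers programs unrelated to that graph.

**Communication and Algebraic Complexity.** The closest lower-bound method is the mixed-Hessian bound of Abelson (1980), developed for algebraic problems by Luo & Tsitsiklis (1993). Lemma A.5 is that argument restricted to perturbations invisible to the client. Counting preprocessed constants goes back to Motzkin (1955) and is surveyed by Pan (1966). Gilboa et al. (2024) separate classical from quantum communication for distributed inference. We know of no earlier bound that ties communication to nearly all the weights preceding a bottleneck.

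**Independence in Neural Networks.** Fefferman (1994) and Vlačić & Bölcskei (2021) prove identifiability of tanh networks using complex singularities. Grohs & Trödler (2026) prove that the parameter derivatives of tanh networks are linearly independent at every regular parameter. Proposition 2.4 gives a stronger kind of independence, at almost every parameter. Any $d$-dimensional space of weight derivatives contains about $\sqrt d$ *functionally* independent members, up to the widths of the preceding layers. Our tools are the theorem of Ax (1971) and the standard comparison between leading exponents and transcendence degree (Abhyankar, 1956).

## 5 CONCLUSION

For exact per-sample evaluation of generic dense sigmoid-type networks, searching over layer cuts is nearly as good as searching over all arithmetic protocols. As $\lambda$ grows, the largest possible saving tends to one quarter of the forward latency, and a change of basis at the cut achieves it. Whether similar bounds hold for ReLU networks or at a fixed approximation error remains open.

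## REPRODUCIBILITY STATEMENT

Section 2 specifies the model. Appendix A.1 states the external theorems used, and the appendices contain all remaining proofs. No experiments were run.

## REFERENCES

Harold Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2):384–392, 1980.

Shreeram Abhyankar. On the valuations centered in a local domain. *American Journal of Mathematics*, 78(2):321–348, 1956.

Anonymous. PyramidSFL: Resource-aware split federated learning via adaptive model splitting. Under review at ICLR, 2027.

James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

Amir Erfan Eshratifar, Mohammad Saeed Abrishami, and Massoud Pedram. JointDNN: An efficient training and inference engine for intelligent mobile cloud computing services. *IEEE Transactions on Mobile Computing*, 20(2):565–576, 2019.

Charles Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555, 1994.

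Robert Ganian, Fionn Mc Inerney, and Dimitra Tsigkari. Makespan minimization in split learning: From theory to practice. arXiv:2602.06693, 2026.

Dar Gilboa, Hagay Michaeli, Daniel Soudry, and Jarrod R. McClean. Exponential quantum communication advantage in distributed inference and learning. In *NeurIPS*, 2024.

Philipp Grohs and Matěj Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

Otkrist Gupta and Ramesh Raskar. Distributed learning of deep neural network over multiple agents. *Journal of Network and Computer Applications*, 116:1–8, 2018.

Chuang Hu, Wei Bao, Dan Wang, and Fengming Liu. Dynamic adaptive DNN surgery for inference acceleration on the edge. In *IEEE INFOCOM*, 2019.

Yiping Kang et al. Neurosurgeon: Collaborative intelligence between the cloud and mobile edge. In *ASPLOS*, 2017.

Zhi-Quan Luo and John N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *Journal of the ACM*, 40(5):1019–1047, 1993.

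Adiba Masud, Nicholas Foley, Pragathi Durga Rajarajan, and Palden Lama. Where to split? A Pareto-front analysis of DNN partitioning for edge inference. arXiv:2601.08025, 2026.

Theodore S. Motzkin. Evaluation of polynomials. *Bulletin of the American Mathematical Society*, 61:163, 1955.

Victor Ya. Pan. Methods of computing values of polynomials. *Russian Mathematical Surveys*, 21(1):105–136, 1966.

Chandra Thapa, Pathum Chamikara Mahawaga Arachchige, Seyit Camtepe, and Lichao Sun. SplitFed: When federated learning meets split learning. In *AAAI*, 2022.

Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Verner Vlačić and Helmut Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

Alex J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.

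Jialin Zhao, Yingtao Zhang, and Carlo Vittorio Cannistraci. Pivoting factorization: A compact meta low-rank representation of sparsity for efficient inference in large language models. In *ICML*, 2025.

## A ANALYSIS OF THE TRADE-OFF

We first identify the generic parameters and bound a transcendence degree. We then count leading exponents to prove Proposition 2.4, and finally reduce protocols to that proposition.

### A.1 Setup and Cited Results

Let $\mathcal N=\{(l,a):1\le l\le D,\ 1\le a\le n_l\}$ be the set of neurons, and let $N=|\mathcal N|$. For $\nu\in\mathcal N$ and $\mu\in\mathbb Q^{\mathcal N}$, define the following analytic functions of $x$:

$$\theta_\nu=p(z_\nu),\qquad y_\nu=\frac1{1+\exp(-\theta_\nu)},\qquad \theta_\mu=\sum_\nu\mu_\nu\theta_\nu .$$

Assumption 2.1 gives

$$h_\nu=A(z_\nu)y_\nu+c,\qquad \sigma'(z_\nu)=-(Ap')(z_\nu)\,y_\nu^2+(A'+Ap')(z_\nu)\,y_\nu. \tag{7}$$

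By backpropagation, the derivative of $F$ with respect to $(W_l)_{ab}$ is $\Phi_{lab}=\delta_{l,a}h_{l-1,b}$, where

$$\delta_{D,a}=\sigma'(z_{D,a}),\qquad \delta_{l,a}=\sigma'(z_{l,a})\sum_{a'}(W_{l+1})_{a'a}\,\delta_{l+1,a'}. \tag{8}$$

Let $\mathcal M$ be the fraction field of the ring of real-analytic functions on $\mathbb R^{n_0}$. Let $\mathcal E=\mathbb R(x,y)$ be the subfield generated by the input coordinates and all $y_\nu$. By Equations 7 and 8, every $z_\nu$, $\theta_\nu$ and $\Phi_{lab}$ is a polynomial in $(x,y)$.

We use the fact that a nonzero analytic function on a connected open set has a null zero set. We also use the following two results.

**Ax–Schanuel theorem** (Ax, 1971, Theorem 3)**.** *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $K$. Let $\theta_1,\dots,\theta_n$ be $\mathbb Q$-linearly independent modulo $K$. Let $\xi_1,\dots,\xi_n$ be nonzero and satisfy $\partial\xi_i=\xi_i\,\partial\theta_i$ for all $\partial\in\Delta$. Then*

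$$\operatorname{trdeg}_KK(\theta,\xi)\ \ge\ n+\operatorname{rank}(\partial\theta_i)_{\partial,i}.$$

**O-minimality** (Wilkie, 1996; van den Dries, 1998, Chapters 3, 6 and 7)**.** *Sets and maps that are first-order definable, with real parameters, in $(\mathbb R,+,\times,<,\exp)$ have the following properties. A definable set is null or has nonempty interior. A definable family of nonempty sets has a definable selection. A definable map on a nonempty open set is $C^2$ on some nonempty open subset.*

### A.2 Auxiliary Bounds

Call $\mathcal W$ *generic* if all weights are nonzero and the following holds.

**(G)** Let $1\le L\le D$ and $r\le\min(n_0,\dots,n_{L-1})$. If $\mu^1,\dots,\mu^r\in\mathbb Q^{\mathcal N}$ are linearly independent and supported on layers $1,\dots,L$, then $\nabla\theta_{\mu^1}(0),\dots,\nabla\theta_{\mu^r}(0)$ are linearly independent.

**Lemma A.1** (Genericity)**.** *Almost every $\mathcal W$ is generic. For generic $\mathcal W$, the Jacobian of $f^{\mathcal W}$ has rank at least $\min_ln_l$ on a dense open set.*

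*Proof.* There are countably many choices of $L,r,\mu^1,\dots,\mu^r$. For each choice, the determinant $\det(\partial_{x_j}\theta_{\mu^i}(0))_{i,j\le r}$ is analytic in $\mathcal W$. It suffices to find one $\mathcal W$ at which it is nonzero.

Choose distinct neurons $\nu_1,\dots,\nu_r$ with $\det(\mu^i_{\nu_j})\ne0$, and let $l_j\le L$ be the layer of $\nu_j$. Choose vertex-disjoint directed paths $P_j$ from input $j$ to $\nu_j$. These exist because consecutive layers are completely connected, each layer below $L$ has at least $r$ vertices, and only endpoints lie in layer $L$.

Give the path edges weight $\tau$ and all other edges weight zero. Since $\sigma$ and $p$ are nonconstant and analytic, there is a point $z_*$ with $\sigma'(z_*)p'(z_*)\ne0$. Set the biases so that every $z_\nu(0)=z_*$. For a neuron $\nu$ in layer $l$,

$$\partial_{x_j}\theta_\nu(0)=\begin{cases}p'(z_*)\,\sigma'(z_*)^{l-1}\tau^l,&\nu\in P_j,\\0,&\text{otherwise.}\end{cases}$$

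The determinant is therefore a polynomial in $\tau$. Its coefficient of $\tau^{l_1+\dots+l_r}$ is a nonzero multiple of $\det(\mu^i_{\nu_j})$, so it is nonzero for some $\tau$.

For the last claim, apply (G) to $\min_ln_l$ coordinate vectors in layer $D$. Since $\nabla\theta_\nu=p'(z_\nu)\nabla z_\nu$, a minor of the Jacobian of that size is nonzero at $0$, and hence on a dense open set. □

Fix a generic $\mathcal W$ until the end of Appendix A.3.

**Lemma A.2** (Transcendence degree)**.** *Let $G\subseteq\mathcal M^{n_0}$ be an $\mathcal M$-linear subspace of dimension $\rho$. Put*

$$K=\{g\in\mathcal M:\nabla g\in G\},\qquad Q=\{\mu\in\mathbb Q^{\mathcal N}:\theta_\mu\in K\},\qquad q=\dim_{\mathbb Q}Q .$$

*Then $K$ is a field and $\operatorname{trdeg}_{\mathbb R}(K\cap\mathcal E)\le\rho+q$. Moreover, the $n_0+N$ functions $(x,y)$ are algebraically independent over $\mathbb R$.*

*Proof.* The set $K$ is the common kernel of the derivations $\sum_bv_b\partial_{x_b}$ with $v\in G^\perp$, so it is a field containing $\mathbb R$. Write $[g]$ for the class of $\nabla g$ in $\mathcal M^{n_0}/G$.

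Choose $N-q$ neurons whose $\theta_\nu$ are $\mathbb Q$-independent modulo $K$, and let $r$ be the dimension of the span of their classes. By the Ax–Schanuel theorem, these $\theta_\nu$ and their exponentials generate an extension of $K$ of transcendence degree at least $N-q+r$. This extension lies in $K(x,y)$, because $\exp\theta_\nu=y_\nu/(1-y_\nu)$.

If $g$ is algebraic over $K(g_1,\dots,g_m)$, differentiating its minimal polynomial shows that $[g]$ lies in the span of the $[g_i]$. The classes of our generators span a space of dimension $r$, while the $[x_b]$ span the whole quotient, of dimension $n_0-\rho$. Adjoining $x$ therefore raises the transcendence degree by at least $n_0-\rho-r$. Hence

$$\operatorname{trdeg}_{K\cap\mathcal E}\mathcal E\ \ge\ \operatorname{trdeg}_KK(x,y)\ \ge\ N-q+n_0-\rho. \tag{9}$$

Since $\operatorname{trdeg}_{\mathbb R}\mathcal E\le n_0+N$, additivity of transcendence degree gives the first bound.

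Finally take $G=0$. Then $K=\mathbb R$, and $q=0$ by (G) applied to a single vector. Equation 9 gives the algebraic independence of $(x,y)$. □

We may thus regard $\mathcal E$ as a field of rational functions in the variables $(x,y)$. Index $x_b$ by $(0,b)$, and list the variables by increasing layer and then by increasing index. Let $\mathbf e_{l,a}$ denote the corresponding unit vectors. Order $\mathbb Z^{n_0+N}$ first by coordinate sum and then lexicographically, so that earlier variables have larger unit vectors.

Let $\operatorname{le}(g)$ be the largest exponent vector of a nonzero Laurent polynomial $g$. Extend this to quotients by $\operatorname{le}(g/g')=\operatorname{le}(g)-\operatorname{le}(g')$. Leading exponents add under products. A sum whose terms have distinct leading exponents is nonzero and has the largest of them.

**Lemma A.3** (Few leading directions)**.** *In Lemma A.2, let $1\le L\le D$ and $\rho\le k<\min(n_0,\dots,n_{L-1})$. Let $X$ be the rational span of the leading exponents of the nonzero elements of $K\cap\mathcal E$. The projection of $X$ to layer $0$ has dimension at most $k$. Its projection to layers $0,\dots,L$ has dimension at most $2k$.*

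*Proof.* Elements with linearly independent leading exponents are algebraically independent, because distinct monomials in them have distinct leading exponents. Lemma A.2 therefore gives $\dim X\le k+q$.

Let $\mu\in Q$ be a nonzero integer vector. Since $1-y_\nu^{-1}=-\exp(-\theta_\nu)$,

$$g_\mu:=\prod_\nu(1-y_\nu^{-1})^{\mu_\nu}-1=\pm\exp(-\theta_\mu)-1\ \in\ K\cap\mathcal E .$$

Write the product as $P_+/P_-$ by separating positive and negative powers. Then $\operatorname{le}(P_-)=0$, and the part of $P_+-P_-$ of highest total degree is $-\sum_\nu\mu_\nu y_\nu^{-1}$. So $\operatorname{le}(g_\mu)=-\mathbf e_\nu$, where $\nu$ is the last neuron in the support of $\mu$.

By Gaussian elimination, $Q$ has an integer basis whose last support positions are distinct. Hence $X$ contains $q$ distinct unit vectors $\mathbf e_\nu$ with $\nu\in\mathcal N$. Projection to layer $0$ kills all of them, which proves the first claim.

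At most $k$ of these positions lie in layers $1,\dots,L$. Otherwise $k+1$ independent vectors of $Q$ would be supported there, and (G) would give $k+1$ gradients in $G$ that are independent over $\mathcal M$. Projection to layers $0,\dots,L$ thus has a kernel of dimension at least $q-k$ on $X$. Its image has dimension at most $(k+q)-(q-k)=2k$. □

Call the coordinates $(l,1)$, for $0\le l\le D$, the *first coordinates*.

**Lemma A.4** (Exponents of weight derivatives)**.** *Let $\epsilon_{lab}=\operatorname{le}(\Phi_{lab})$. Then*

$$\epsilon_{lab}=\epsilon_{l11}+2(\mathbf e_{l,a}-\mathbf e_{l,1})+(\mathbf e_{l-1,b}-\mathbf e_{l-1,1}), \tag{10}$$

*and $\epsilon_{l11}$ is supported on first coordinates. For each $L$, the projections of $\epsilon_{111},\dots,\epsilon_{L11}$ to layers $0,\dots,L$ are affinely independent. All the $\epsilon_{lab}$ are distinct.*

*Proof.* Let $d_A=\deg A$ and $d_p=\deg p$. Define $\gamma_0=\mathbf e_{0,1}$ and $\gamma_l=d_A\gamma_{l-1}+\mathbf e_{l,1}$. We claim that

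$$\operatorname{le}(z_{l,a})=\gamma_{l-1},\qquad \operatorname{le}(h_{l,a})=\gamma_l+\mathbf e_{l,a}-\mathbf e_{l,1}.$$

The second formula holds for $l=0$. If it holds for $l-1$, then $h_{l-1,1}$ has the unique largest leading exponent in its layer, and this exponent has positive degree. All weights are nonzero, so the first formula follows for $l$. Equation 7 then gives the second.

In the expression for $\sigma'$ in Equation 7, the term containing $y_\nu^2$ has strictly larger total degree. Hence

$$\operatorname{le}(\sigma'(z_{l,a}))=(d_A+d_p-1)\gamma_{l-1}+2\mathbf e_{l,a}.$$

By backward induction, the term $a'=1$ dominates the sum in Equation 8. So $\operatorname{le}(\delta_{l,a})=\operatorname{le}(\sigma'(z_{l,a}))+\operatorname{le}(\delta_{l+1,1})$, with the last term absent when $l=D$. This proves Equation 10 and the support claim. It also gives

$$\epsilon_{l11}-\epsilon_{l+1,1,1}=\operatorname{le}(\sigma'(z_{l,1}))+\gamma_{l-1}-\gamma_l=\mathbf e_{l,1}+d_p\gamma_{l-1}.$$

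For $l<L$, these differences form a triangular system supported on layers below $L$. This proves affine independence.

Let a bar denote deletion of all first coordinates, so that $\bar{\mathbf e}_{l,1}=0$. Then

$$\bar\epsilon_{lab}=\bar{\mathbf e}_{l-1,b}+2\bar{\mathbf e}_{l,a}. \tag{11}$$

Unless $a=b=1$, this vector is nonzero, and the positions of its entries $1$ and $2$ determine $(l,a,b)$. The remaining exponents $\epsilon_{l11}$ are distinct by affine independence. □

### A.3 Proof of Proposition 2.4

Let $G$ be the $\mathcal M$-span of $\{\nabla_x\partial_uF:u\in U\}$. All minors of size $k+1$ vanish on an open set, and so vanish identically. Thus $\dim G\le k$, and every $\partial_uF$ with $u\in U$ lies in $K\cap\mathcal E$.

The $\Phi_{lab}$ have distinct leading exponents. Gaussian elimination in that order gives a basis of $U$ whose functions $\partial_uF$ have distinct leading exponents. We obtain a set $\mathcal S$ of triples $(l,a,b)$ with $l\le L$ such that

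$$|\mathcal S|=\dim U,\qquad \epsilon_{lab}\in X\quad\text{for all }(l,a,b)\in\mathcal S .$$

Let $Y$ be the projection of $X$ to layers $0,\dots,L$. Let $\bar Y$ be its image after deleting first coordinates, and let $m_*$ be the dimension of the kernel of $Y\to\bar Y$. For $0\le l\le L$, let $Y_l$ consist of the layer-$l$ components of those vectors in $\bar Y$ that vanish on all earlier layers. Put $m_l=\dim Y_l$. By rank–nullity and Lemma A.3,

$$m_*+\sum_{l=0}^Lm_l=\dim Y\le2k. \tag{12}$$

We count three kinds of triple in $\mathcal S$.

(i) *Triples with $b\ne1$.* Fix $l$. Equation 11 gives $\bar{\mathbf e}_{l-1,b}\in Y_{l-1}$, so at most $m_{l-1}$ values of $b$ occur. For fixed $b$, any two values $a,a'$ give $\bar{\mathbf e}_{l,a}-\bar{\mathbf e}_{l,a'}\in Y_l$. The points $\bar{\mathbf e}_{l,a}$ are affinely independent, so at most $m_l+1$ values of $a$ occur.

(ii) *Triples with $b=1$ and $a\ne1$.* Here $\bar{\mathbf e}_{l,a}\in Y_l$, so layer $l$ has at most $m_l$ of them.

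(iii) *Triples with $a=b=1$.* Their projected exponents are affinely independent and lie in the kernel of $Y\to\bar Y$. There are at most $m_*+1$ of them in total.

Adding the three counts and using Equation 12,

$$\begin{aligned}\dim U&\le\sum_{l=1}^L\big(m_{l-1}(m_l+1)+m_l\big)+m_*+1\\&\le\Big(\sum_{l\text{ even}}m_l\Big)\Big(\sum_{l\text{ odd}}m_l\Big)+4k+1\ \le\ k^2+4k+1 .\end{aligned}$$

Now let $L=1$ and fix $a$. By Equation 10, the layer-$0$ projections of the $\epsilon_{1ab}$ are affinely independent as $b$ varies. By Lemma A.3, at most $k+1$ of these triples belong to $\mathcal S$. Hence $\dim U\le n_1(k+1)$. □

### A.4 Proof of Theorem 2.3

A *skeleton* is a finite, branch-free instruction sequence with designated output registers, in which the values of the stored constants are left unspecified. There are countably many skeletons.

**Lemma A.5** (Restricted Abelson bound)**.** *Consider a skeleton with $s$ client constants and $k$ transmissions. Suppose that the constants of both parties can be chosen as $C^2$ functions of $\mathcal W$ on an open set $\mathcal O$, so that the skeleton is correct on an open box $\mathcal X$. Then for every $\mathcal W\in\mathcal O$ and every $L\ge1$, there is a space $U$ of perturbations of $(W_1,\dots,W_L)$ with $\dim U\ge C_L-s$ such that, for all $x\in\mathcal X$,*

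$$\dim\{\nabla_x\partial_uF:u\in U\}\le k .$$

*The Jacobian of $f^{\mathcal W}$ also has rank at most $k$ on $\mathcal X$.*

*Proof.* Append server instructions that compute $F$. Every register is a $C^2$ function of $(\mathcal W,x)$. Fix $\mathcal W$, and let $U$ consist of the perturbations of $(W_1,\dots,W_L)$ along which all $s$ client constants have zero derivative. This space does not depend on $x$.

Fix $x$, and evaluate all derivatives at $(\mathcal W,x)$. Let $V$ consist of the input directions $v$ along which every number sent by the client has zero derivative. Let $U'$ consist of the $u\in U$ along which every number sent by the server has zero derivative. The codimensions of $V$ in $\mathbb R^{n_0}$ and of $U'$ in $U$ sum to at most $k$.

Take $u\in U'$ and $v\in V$. By the chain rule, every client register $r$ has $\partial_ur=0$, and every server register has $\partial_vr=0$. In particular $\partial_vf^{\mathcal W}=0$, which proves the Jacobian bound.

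We claim that $\partial_u\partial_vr=0$ for every register. This holds for the initial registers and is preserved by transmission. For an operation $r=g(r_1,r_2)$,

$$\partial_u\partial_vr=\sum_ig_i\,\partial_u\partial_vr_i+\sum_{i,j}g_{ij}\,\partial_ur_i\,\partial_vr_j ,$$

where $g_i$ and $g_{ij}$ are partial derivatives of $g$. The first sum vanishes by induction. The second vanishes because the operands belong to the same party.

The bilinear form $(u,v)\mapsto\partial_u\partial_vF$ on $U\times\mathbb R^{n_0}$ therefore vanishes on $U'\times V$. Its rank is at most the sum of the two codimensions, and so at most $k$. □

**Arbitrary Preprocessing.** Call a skeleton *bad* if its pair $(s,k)$ violates a conclusion of Theorem 2.3. Fix a bad skeleton and an open box with rational corners. Let $Z$ be the set of $\mathcal W$ for which some values of the constants make the skeleton correct on that box. This is a first-order condition in $(\mathbb R,+,\times,<,\exp)$.

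Suppose $Z$ is not null. By o-minimality, it contains an open set $\mathcal O$ on which suitable constants can be selected as $C^2$ functions of $\mathcal W$. Choose a generic $\mathcal W\in\mathcal O$. Lemmas A.1 and A.5 give $k\ge\min_ln_l\ge1$.

Let $L$ be the least index with $n_L\le k$. If $L=0$, Equation 5 is trivial. Otherwise $k<\min(n_0,\dots,n_{L-1})$. Lemma A.5 and Proposition 2.4, which was proved for every generic $\mathcal W$, give

$$C_L-s\le k^2+4k+1\le k^2+5k .$$

If $L=1$, they also give $n_0n_1-s\le n_1(k+1)$. So the skeleton is not bad, which is a contradiction.

Thus $Z$ is null, and so is the union of these sets over all bad skeletons and rational boxes. Fix $\mathcal W$ outside that union.

**Branching.** Take any protocol correct on an open set $\mathcal X$. Its tree has countably many nodes. At a branching node, the tested register is an analytic function of $x$ on the open set where the preceding arithmetic operations are defined. On each connected component of that set, the function either vanishes identically or has a null zero set. Discard all these null zero sets.

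At each remaining $x\in\mathcal X$, the finitely many tests along the execution have locally constant outcomes. The same path is therefore followed on some rational box around $x$. Deleting its tests gives a skeleton that is correct on this box, with $s(x)$ client constants and $k(x)$ transmissions. By the choice of $\mathcal W$, this skeleton is not bad. □

## B LATENCY ANALYSIS

### B.1 Proof of Theorem 2.5

**Lower Bound.** Put $\lambda'=\lambda-5\ge0$, and let $(s,k)$ satisfy Theorem 2.3. The least index $L$ with $n_L\le k$ is a record layer.

If $L=0$, then $s+\lambda k\ge\lambda'n_0\ge T_{\rm ech}(\lambda')$.

If $L=1$, then $n_1\le k<n_0$ and

$$s+\lambda k\ \ge\ n_1(n_0-k-1)+\lambda k\ \ge\ n_1(n_0-k)+\lambda'k .$$

The right side is affine in $k$. At $k=n_1$ it equals $\tilde C_1+\lambda'n_1$, and at $k=n_0$ it equals $\lambda'n_0$. Both values are at least $T_{\rm ech}(\lambda')$.

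If $L\ge2$, let $L'$ be the preceding record layer, so that $n_L\le k<n_{L'}$. Equation 5 gives

$$s+\lambda k\ \ge\ C_L-k^2+\lambda'k .$$

The right side is concave in $k$, so it suffices to check the endpoints. At $k=n_L$ it equals $\tilde C_L+\lambda'n_L$. At $k=n_{L'}$ it is at least $\tilde C_{L'}+\lambda'n_{L'}$. For $L'\ge1$ this follows from $C_L\ge C_{L'}$. For $L'=0$ we have $n_1\ge n_0$, so $C_L\ge n_0^2$.

This proves the first inequality in Equation 6. The second holds because every $\tilde C_L$ with $L\in\mathcal R$ is nonnegative.

**Comparison with Layer Cuts.** Let $L$ attain $T_{\rm ech}=T_{\rm ech}(\lambda)$. If $L=0$, then $T_{\rm cut}\le T_{\rm ech}$. Otherwise let $L'$ be the preceding record layer, and write

$$r=n_L,\qquad n_{L'}=(1+\xi)r,\qquad\lambda=(1+\zeta)r,$$

where $\xi>0$. Since $n_{L-1}\ge n_{L'}$, we have $C_L\ge C_{L'}+n_{L'}r$. Hence $T_{\rm ech}\ge r^2(1+\xi+\zeta)$. The ordinary cuts at $L$ and $L'$ give, respectively,

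$$T_{\rm cut}-T_{\rm ech}\le r^2,\qquad T_{\rm cut}-T_{\rm ech}\le(\lambda-r)(n_{L'}-r)=r^2\xi\zeta .$$

If $\zeta\le0$, then $T_{\rm cut}\le T_{\rm ech}$. Otherwise put $g=\sqrt{\xi\zeta}$. Then

$$\frac{T_{\rm cut}-T_{\rm ech}}{T_{\rm ech}}\le\frac{\min(1,g^2)}{1+2g}\le\frac13 .$$

This proves the last inequality in Equation 6.

**Attainment.** Proposition 2.2 and raw upload together achieve $T_{\rm ech}$. For widths $(2r,r,\dots,r)$ and $\lambda=2r$, cuts $0$ and $1$ both cost $4r^2$, and deeper cuts cost more. The echelon cut at layer $1$ costs $3r^2$. □

### B.2 Proofs for Section 3

*Proof of Corollary 3.1.* If $k<n$, the first layer of width at most $k$ has index at least $L$. Equation 5 gives $s\ge C_L-(n-1)(n+4)\ge C_L-n(n+3)$. □

*Proof of Corollary 3.2.* Here $C_4=3n^2+n$. Client 1 takes one time unit per MAC and one per transmitted number, so cut $0$ takes time $n$. Client 2 takes $n/C_4$ per MAC and $n$ per transmitted number, so cut $4$ takes time $2n$.

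For a common protocol, choose an input at which Theorem 2.3 holds. If $k\ge n$, client 2 needs time at least $n^2$. If $k<n$, Corollary 3.1 shows that client 1 needs time at least $2n^2-2n\ge n^2$. □

*Proof of Proposition 3.3.* The preprocessing and branching arguments of Appendix A.4 apply unchanged on $\mathbb R^{Bn_0}$. It remains to prove Lemma A.5 with $k=\lfloor k_B/B\rfloor$.

The server sends nothing, so $U'=U$, and $V\subseteq\mathbb R^{Bn_0}$ has codimension at most $k_B$. Let the server compute each $F(\mathcal W,x_i)$. The proof of Lemma A.5 shows that, for every $u\in U$, the gradient of $\partial_uF(\mathcal W,x_i)$ with respect to the batch is orthogonal to $V$. This gradient is supported on the $i$-th block of coordinates.

Let $\rho$ be the maximum over $x$ of $\dim\{\nabla_x\partial_uF:u\in U\}$. By analyticity, it is attained on a dense open set. Choose a batch in the box with every $x_i$ in that set. The $B$ blocks then contribute independent subspaces of $V^\perp$, so $B\rho\le k_B$. The same argument applied to the rows of the Jacobians of $f^{\mathcal W}(x_i)$ bounds their rank by $k_B/B$. □
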